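# Superlinear and Subquadratic Width Bounds for Reconstruction ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many nonzero filters a solution of reconstruction ICA can have when the model is much wider than the data dimension $p$. We prove that for any data spanning $\mathbb R^p$, any positive $\ell_1$ weight and any width, a global minimizer has $O(p^{3/2}\log p)$ nonzero filters. For large $p$ we construct whitened data on which, for small weights and widths at least $p^{4/3}$, every global minimizer has at least $p^{4/3}/\mathrm{polylog}(p)$ of them. For local minimizers the worst case is exactly $p(p+1)/2$.

## 1 Introduction

Overcomplete feature learning is a standard workload for distributed optimization. Li, Andersen and Smola [9] test their delayed proximal gradient method on reconstruction ICA (RICA) [7], and report $10^6$ filters for images of dimension $10^4$. It is this width that makes the problem large. We ask how much of it a solution can use.

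Given data $d_i\in\mathbb R^p$, a width $\ell$ and a weight $\lambda>0$, RICA solves

$$\text{minimize } F(X):=\frac12\sum_i\|X^\top Xd_i-d_i\|_2^2+\lambda h(X),\qquad h(X):=\sum_i\|Xd_i\|_1, \tag{1}$$

over $X\in\mathbb R^{\ell\times p}$. The rows of $X$ are the filters, and we call a nonzero row *live*. Two answers suggest themselves. Counting the equations that fix $X^\top X$ allows $p(p+1)/2$ live rows. Preliminary investigations of the version with the constraint $X^\top X=I$ indicated that only $p$ rows survive [15]. For global minimizers, both answers miss the worst case by a power of $p$.

- If the data span $\mathbb R^p$, every global minimizer has $O(p^{3/2}\log p)$ live rows, regardless of the sample size, the conditioning, $\lambda$ and $\ell$ (Theorem 4).
- For large $p$ there are whitened data that force $p^{4/3}/\mathrm{polylog}(p)$ live rows, provided that $\lambda$ is small and $\ell\ge p^{4/3}$ (Theorem 9).
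- The dimension count is exact for local minimizers. It is attained on a regular simplex for small $\lambda$ and every $\ell\ge p(p+1)/2$ (Theorem 5).

We do not close the gap between the exponents $4/3$ and $3/2$.

The difficulty in the upper bound is exactness. Keeping a few rescaled rows lowers $h$, but it perturbs $X^\top X$, and the error is dense and expensive to repair. We first rotate part of the filters into $O(p)$ auxiliary rows that have small penalty. These rows then absorb the error cheaply.

The difficulty in the lower bound is that planted sparse filters could be merged at no extra penalty. We show that, for a suitable random design, the resulting cross terms cannot be cancelled within the penalty budget.

## 2 Related Work

The closest work is that of Yaghoobi, Nam, Gribonval and Davies [15, Section II-B]. They consider minimizing $h$ subject to $X^\top X=I$, and report that the minimizer appears always to be an orthonormal basis padded with zeros. This leads them to constrain the row norms as well. Livezey, Bujan and Sommer [10] show that, with unit rows, the reconstruction cost has minimizers with duplicated filters.

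The quadratic bound is a standard dimension count, familiar from Davies' theorem on optimal measurements [5]. Concave penalties similarly lead to finitely supported shallow networks [11]. Bandeira, Mixon and Steinerberger [1] study rank-one decompositions that minimize the sum of *squared* $\ell_1$ norms, and bound the optimal value. Sparsification [2, 6, 12, 13] gives decompositions with few terms, but only approximate ones.

Our results concern the number of terms in an exact optimum. We know of no earlier subquadratic upper bound or superlinear lower bound for (1). Theorem 9 also shows that the collapse to a basis reported in [15] does not hold in general.

## 3 Live Features at Global Minima

### 3.1 Gram Matrices and Sparsification

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The letters $C,c$ denote positive absolute constants that may change from line to line.

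**Assumption 1 (Spanning Data)** *We have $p\ge2$, and the data span $\mathbb R^p$.*

Then $\phi(x)=\sum_i|\langle x,d_i\rangle|$ is a norm, and $h(X)=\sum_j\phi(x_j)$ is a sum over rows. The function $F$ is coercive, so it has a minimizer. Call $X$ *optimal* if it minimizes $h$ among matrices of its shape with the same Gram matrix $X^\top X$. Global minimizers of $F$ are optimal.

**Lemma 2** *Under Assumption 1, optimal matrices and local minimizers of $F$ have at most $p(p+1)/2$ live rows.*

**Proof.** Otherwise the live rows satisfy a nontrivial relation $\sum_jt_jx_jx_j^\top=0$. For small $|\theta|$, multiplying row $j$ by $\sqrt{1+\theta t_j}$ preserves $X^\top X$. The penalty $\sum_j\sqrt{1+\theta t_j}\,\phi(x_j)$ is strictly concave in $\theta$, so $\theta=0$ is not a local minimum. ∎

We use three known tools.

**Bures distance** [3]. On positive semidefinite $n\times n$ matrices, $\beta(S,S')=\min_{O\text{ orthogonal}}\|S^{1/2}-OS'^{1/2}\|_F$ is a metric. For matrices of equal shape, $\beta(Y^\top Y,Z^\top Z)\le\|Y-Z\|_F$. If $Z$ has at least $n$ rows, then every $S\succeq0$ has a factorization $S=Y^\top Y$ attaining equality. Stacking factors gives $\beta(S+T,S'+T)\le\beta(S,S')$ for $T\succeq0$.

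**Spectral sparsification** [6, Theorem 3, rescaled], extending [2]. Let $B_j\succeq0$ be $q\times q$ matrices and let $\eta\in(0,1)$. There are weights $t_j\ge0$, with $O(q/\eta^2)$ of them nonzero, such that
$$(1-\eta)\sum_jB_j\preceq\sum_jt_jB_j\preceq\sum_jB_j .$$

**$\ell_1$ sparsification** [12, Theorem 1]. There is $D\in\mathbb R^{p\times n}$ with $p\le n\le Cp$ and
$$\|D^\top x\|_1\le\phi(x)\le2\|D^\top x\|_1\quad\text{for all }x. \tag{2}$$
Talagrand's earlier bound $n=O(p\log p)$ [13] also suffices, at the cost of a factor $\sqrt{\log p}$ in Theorem 4.

### 3.2 Compression with Exact Repair

The next lemma compresses rows of comparable penalty while preserving their Gram matrix exactly on a given subspace.

**Lemma 3** *Let $n\ge2$. Let $W$ have $k\ge1$ rows and at most $2n$ columns, with absolute row sums at most $1$ and absolute column sums at most $k/n$. Let $\Pi$ be an orthogonal projection of rank $q$. Then there is a matrix $Z$ with at most $Cq\sqrt n$ rows such that*

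$$\Pi Z^\top Z\Pi=\Pi W^\top W\Pi,\qquad \|Z\|_1\le C(kq\sqrt n)^{1/2},\qquad |Zv|\le C\sqrt k\,|Wv|\ \text{ for }v\in\ker\Pi .$$

**Proof.** Put $A=W^\top W$ and $A_0=\Pi A\Pi$. If $q=0$, take no rows.

If $1\le q\le\sqrt n$, Carathéodory's theorem gives weights $t_j\ge0$, at most $q^2+1$ of them nonzero, with $\sum_jt_j=k$ and $\sum_jt_j\Pi w_jw_j^\top\Pi=A_0$. The nonzero rows $\sqrt{t_j}\,w_j$ work, since $\sum_j\sqrt{t_j}\le\sqrt{(q^2+1)k}$.

Now let $q>\sqrt n$, and set $\delta=n/k$ and $\eta=n^{-1/4}$.

*Auxiliary rows.* The absolute row and column sums of $\delta A$ are at most $1$. In particular $0\preceq\delta A\preceq I$. Also $\|A\|_1\le k$. Define
$$W'=W(I-\delta A),\qquad Z_0=\sqrt{2\delta}\,(I-\delta A/2)^{1/2}A .$$
Then
$$W'^\top W'+Z_0^\top Z_0=A,\qquad Z_0^\top Z_0=2\delta A^2-\delta^2A^3\succeq\delta A^2 .$$
The rows $w'_j$ of $W'$ have $\ell_1$ norm at most $2$. By the binomial series, $(I-\delta A/2)^{1/2}$ has absolute column sums at most $2$. Hence $\|Z_0\|_1\le3\sqrt{nk}\le3(kq\sqrt n)^{1/2}$.

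*Sparsification.* Apply spectral sparsification to the matrices $\Pi w'_jw_j'^\top\Pi\oplus1$, which act on a space of dimension $q+1$. We obtain $O(q\sqrt n)$ nonzero weights with $\sum_jt_j\le k$ and
$$0\preceq R:=\sum_j(1-t_j)\Pi w'_jw_j'^\top\Pi\preceq\eta A_0 .$$
By Cauchy–Schwarz, the rows $\sqrt{t_j}\,w'_j$ have total $\ell_1$ norm at most $C(kq\sqrt n)^{1/2}$.

*Repair.* Let $G=\Pi Z_0^\top Z_0\Pi$. Then $G\succeq\delta\Pi A^2\Pi\succeq\delta A_0^2$. Operator monotonicity of the square root gives
$$\sqrt\delta A_0\preceq(\delta A_0^2+R)^{1/2}\preceq(\delta A_0^2+\eta A_0)^{1/2}\preceq\sqrt\delta A_0+\frac{\eta}{2\sqrt\delta}\Pi .$$
Consequently
$$\beta(G,G+R)\le\beta(\delta A_0^2,\delta A_0^2+R)\le\frac{\eta\sqrt q}{2\sqrt\delta}.$$
So there is a square matrix $\Delta$, with at most this Frobenius norm, such that $Z_0\Pi+\Delta$ has Gram matrix $G+R$. It vanishes on $\ker\Pi$, and
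$$\|\Delta\|_1\le2n\|\Delta\|_F\le(kq\sqrt n)^{1/2}.$$

Let $Z$ consist of the nonzero rows $\sqrt{t_j}\,w'_j$ and the rows of $Z_0+\Delta$. It has $O(q\sqrt n)$ rows, and the first two claims follow. For $v\in\ker\Pi$ we have $|Zv|^2\le k|W'v|^2+|Z_0v|^2\le k|Wv|^2$. ∎

### 3.3 Width Analysis

We apply Lemma 3 to one scale of row penalties at a time. Only the singular directions near that scale need to be preserved exactly.

**Theorem 4** *Under Assumption 1, every optimal matrix has at most $Cp^{3/2}\log p$ live rows. In particular, this holds for every global minimizer of $F$, for all $\ell$ and all $\lambda>0$.*

**Proof.** Delete the zero rows of $X$, and let $\ell$ denote the number that remain. Take $D$ from (2) and put $Y=XD$. By Lemma 2, we may assume that $p$ is large and $2n\le\ell\le n^2$.

For $\omega\in2^{\mathbb Z}$, let $k_\omega$ count the rows of $Y$ with $\ell_1$ norm in $(\omega/2,\omega]$. Let $q_\omega$ count the singular values of $Y$ in $[n^{-7}\omega,n^7\omega]$. We claim that
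$$k_\omega\le C'q_\omega\sqrt n \tag{3}$$
for an absolute constant $C'$. There are at most $p$ nonzero singular values, and each is counted $O(\log n)$ times. Summing (3) therefore proves the theorem.

Suppose that (3) fails. Rescale so that $\omega=1$, and let $J$ be the corresponding set of $k=k_\omega\ge1$ rows.

*Balancing.* Let $s_i=\sum_{j\in J}|Y_{ji}|$ and $m_i=\max(1,\lceil ns_i/k\rceil)\le n$. Divide column $i$ of $D$ by $m_i$ and repeat it $m_i$ times. This preserves (2) and leaves at most $2n$ columns. The rows of the new $Y$ indexed by $J$ form a matrix $W$ as in Lemma 3. The new $YY^\top$ lies between $1/n$ and $1$ times the old one.

Let $\Pi_-,\Pi_0,\Pi_+$ project onto the right singular vectors of the new $Y$ with singular values below, in, and above $[n^{-6},n^6]$. Then $\operatorname{rank}\Pi_0\le q_\omega$. Apply Lemma 3 with $\Pi=\Pi_0$. For large $C'$, the resulting $Z$ has at most $k$ rows and $\|Z\|_1\le k/8$. Let $\tilde Y$ be $Y$ with $W$ replaced by $Z$, padded with zero rows.

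*The other directions.* The last claim of Lemma 3 gives $\|Y\Pi_-\|_F+\|\tilde Y\Pi_-\|_F\le Cn^{-4}$. Put
$$Y_1=Y(I-\Pi_-),\qquad \tilde Y_1=\tilde Y(I-\Pi_-),\qquad E=\tilde Y_1^\top\tilde Y_1-Y_1^\top Y_1 .$$
Then $\|E\|_F\le\|Z\|_1^2+\|W\|_1^2\le2n^4$ and $\Pi_0E\Pi_0=0$. Thus $E=G+G^\top$, where $G=\Pi_+E(\Pi_0+\Pi_+/2)$.

The matrix $\Gamma=Y(Y^\top Y)^\dagger G$ satisfies $Y_1^\top\Gamma=G$ and $\|\Gamma\|_F\le n^{-6}\|G\|_F\le2n^{-2}$. Hence
$$(Y_1+\Gamma)^\top(Y_1+\Gamma)=\tilde Y_1^\top\tilde Y_1+\Gamma^\top\Gamma .$$
Both $Y_1^\top Y_1$ and $\tilde Y_1^\top\tilde Y_1$ lie within Bures distance $\|\Gamma\|_F$ of this matrix. By the triangle inequality, $\beta(Y^\top Y,\tilde Y^\top\tilde Y)\le Cn^{-2}$.

*Comparison.* There is therefore a matrix $Y^*$ with the same shape and Gram matrix as $Y$, such that
$$\|Y^*-\tilde Y\|_1\le\sqrt{2n\ell}\cdot Cn^{-2}\le Cn^{-1/2}.$$
Write $Y^*=OY$ with $O$ orthogonal. Then $OX$ has the same Gram matrix as $X$. Apply (2) to the new rows in $J$, and to the changes in the other rows. This gives
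$$h(OX)-h(X)\le2\|Z\|_1+2\|Y^*-\tilde Y\|_1-k/2\le-k/4+Cn^{-1/2}<0,$$
which contradicts optimality. ∎

In particular, the minimum of (1) is the same for all widths above $Cp^{3/2}\log p$.

## 4 Examples

We now give two data sets, one for local and one for global minimizers. Both are *white*, meaning that $\sum_id_id_i^\top$ is a positive multiple of $I$.

### 4.1 Local Minima on a Simplex

**Theorem 5** *Let $p\ge2$, and let the data be the vertices of a centered regular simplex. For all sufficiently small $\lambda>0$ and every $\ell\ge p(p+1)/2$, the function $F$ has a strict local minimizer with $p(p+1)/2$ live rows. This minimizer is not global.*

**Proof.** Rescaling the data only changes $\lambda$. Identify $\mathbb R^p$ with $V=\mathbf 1^\perp\subset\mathbb R^{p+1}$, and take $d_a$ to be the projection of the basis vector $\mathbf e_a$ onto $V$. Then $F(X)=\frac12\|X^\top X-I_V\|_F^2+\lambda\|X\|_1$.

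Let $X$ have rows $t(\mathbf e_a-\mathbf e_b)$ for $a<b$, padded with zeros. Choose $t$ near $(p+1)^{-1/2}$ so that $(p+1)t^2-1=-\lambda/(2t)$. Then $X^\top X-I_V=-\frac{\lambda}{2t}I_V$.

For a small perturbation $\Delta$ with rows in $V$, let $\Delta'$ be its part off the support of $X$. Let $E=X^\top\Delta+\Delta^\top X+\Delta^\top\Delta$. The terms in $\langle X,\Delta\rangle$ cancel, leaving
$$F(X+\Delta)-F(X)=\tfrac12\|E\|_F^2+\lambda\|\Delta'\|_1-\tfrac{\lambda}{2t}\|\Delta\|_F^2 .$$
If $\Delta'=0$, then each row of $\Delta$ is a multiple of the corresponding row of $X$. The outer products of the live rows are linearly independent, so the map $\Delta\mapsto(X^\top\Delta+\Delta^\top X,\Delta')$ is injective. For small $\Delta$ this gives
$$\|\Delta\|_F^2\le C_p(\|E\|_F^2+\|\Delta'\|_1^2),$$
with $C_p$ independent of $\ell$ and of small $\lambda$. So $X$ is a strict local minimizer once $\lambda<t/C_p$.

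Finally, take an orthonormal basis of $V$ containing $(\mathbf e_1-\mathbf e_2)/\sqrt2$, and scale it by $t\sqrt{p+1}$. It has the same Gram matrix as $X$, and its $\ell_1$ norm is strictly below $tp(p+1)=\|X\|_1$. ∎

### 4.2 A Random Design

Let $K$ be a large integer and $L=\lceil\log K\rceil$. Set
$$m=KL^{80},\quad b=Km,\quad M=b^2,\quad r=6L,\quad s=KL^{50},\quad\theta=L^{-30},\quad\epsilon=L^{-10}.$$

Let $\mathcal E=[b]^2$. For $e=(i,i')\in\mathcal E$ put $a_0(e)=i$. For $1\le t\le r$ put $a_t(e)=\sigma_{t,i}(i')$, where the $\sigma_{t,i}$ are independent uniform permutations of $[b]$. Every fibre of $a_t$ has $b$ elements. For $t\ge1$, the map $(a_0,a_t)$ is a bijection onto $[b]^2$, whose points we call *cells*.

Let $n=(r+1)bm$. Split $z\in\mathbb R^n$ into blocks $z^{t,a}\in\mathbb R^m$, for $0\le t\le r$ and $a\in[b]$, and put $\nu(z)=\sum_{t,a}|z^{t,a}|$. Draw independent uniform unit vectors $u_{t,e}\in\mathbb R^m$. The planted matrix $Y\in\mathbb R^{M\times n}$ has one row for each $e$. This row carries $u_{t,e}$ in block $(t,a_t(e))$ for every $t$, and is zero elsewhere.

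**Lemma 6** *With probability $1-o(1)$, the following hold.*

*(a) For $1\le v\le\sqrt b$ and sets $I_0,I_1,I_2\subset[b]$ of size at most $v$, at most $20Lv$ elements $e$ satisfy $a_t(e)\in I_t$ for $t=0,1,2$.*

*(b) Every family of at least $M/4$ disjoint ordered pairs $(e,e')$ occupies at least $cM$ distinct cells $(a_0(e),a_t(e'))$ for some $t\ge1$.*

**Proof.** Fix $t\ge1$ and $x$ distinct elements of $\mathcal E$. For each of them, prescribe a set of at most $\rho b$ values. The probability that $a_t$ sends each element into its set is at most $(3\rho)^x$. This follows from $b(b-1)\cdots(b-y+1)\ge(b/3)^y$ for $y\le b$.

(a) We may assume that the sets have size $v$. Exactly $v^2$ elements satisfy the conditions for $t=0,1$. With $x=20Lv$, the conditional probability that $x$ of them satisfy the third is at most
$$\binom{v^2}{x}(3v/b)^x\le(9v/x)^x\le\exp(-20Lv).$$
There are at most $b^{3v}\le\exp(9Lv)$ triples of sets. Sum over $v$.

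(b) Fix the family, $t$, and a set $G$ of at most $\rho^2M$ cells, where $\rho\le1/8$. At most $\rho b$ first coordinates occur in more than $\rho b$ cells of $G$. They account for at most $\rho M$ pairs. Each of the other pairs lands in $G$ only if $a_t(e')$ lies in a prescribed set of at most $\rho b$ values. So all pairs land in $G$ with probability at most $(3\rho)^{M/8}$.

For a small constant $\rho$, a union bound over at most $2^M$ sets $G$ gives probability at most $\exp(-M)$. These events are independent over $t$, so all $r$ occur with probability at most $\exp(-6LM)$. There are at most $(M+1)^M\le\exp(5LM)$ families. ∎

Fix permutations as in Lemma 6. A *test* $H$ consists of an index $t\ge1$ and a set of signed pairs $(e,e')$. We require the first entries to be distinct, the second entries to be distinct, and the cells $(a_0(e),a_t(e'))$ to be distinct. Pairs with $e=e'$ are allowed. Let $\Lambda_H$ be the $n\times n$ matrix with $\pm u_{0,e}u_{t,e'}^\top$ in block row $(0,a_0(e))$ and block column $(t,a_t(e'))$, for each pair, and zeros elsewhere.

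Call a matrix $Z$ with rows $z_j\in\mathbb R^n$ *admissible* if
$$\sum_j\nu(z_j)\le3(r+1)M,\qquad\|Z\|_F^2\le(r+1)M,\qquad\|Z\|^2\le C_1(r+1)K,$$
where $C_1$ is the constant in Lemma 7(a). Write $Z=\hat Z+\check Z$, where $\check Z$ retains, in each row, the blocks of norm less than $\theta$.

**Lemma 7** *With probability $1-o(1)$, the following hold.*

*(a) For each fibre of each $a_t$, the matrix with columns $u_{t,e}$ has squared norm at most $C_1K$. Its submatrices with at most $s$ columns have squared norm at most $1+\epsilon$.*

*(b) $|\langle\Lambda_H,\check Z^\top Z\rangle|\le\epsilon M$ for every test $H$ and every admissible $Z$.*

**Proof.** We use concentration on products of spheres [8, Chapter 5]. A function of the vectors $u_{t,e}$ with Euclidean Lipschitz constant $\kappa$ exceeds its mean by $x$ with probability at most $\exp(-cmx^2/\kappa^2)$.

(a) An $m\times v$ standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt v$. Apply Jensen's inequality to its column lengths. It follows that a matrix of $v$ independent uniform unit columns has expected norm at most $(\sqrt m+\sqrt v)/\sqrt{m-1}$. Its norm is $1$-Lipschitz. Taking $v=b$ gives the first claim. For $v=s$, a union bound over at most $n^{s+1}$ submatrices gives norm at most $1+C\sqrt{sL/m}$, which proves the second.

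(b) Fix $H$. The map $u\mapsto\Lambda_H$ is $\sqrt2$-Lipschitz into the Frobenius norm.

A submatrix with at most $v$ block rows and $v$ block columns is a sum of independent centered matrices of norm one. Both of its variance matrices have norm at most $v/m$. The matrix Bernstein inequality [14, Theorem 6.1.1] bounds its expected norm by $C(L+\sqrt{Lv/m})$. There are at most $n^{2v}$ such submatrices. By concentration and a union bound, there is a random variable $R$ with $\mathbb ER\le CL$ such that, for all $v$, they all have norm at most $R(1+\sqrt{v/m})$.

As in [4], sort the blocks of a vector $w$ by length and group them $v$ at a time. This writes $w$ as a sum of vectors with at most $v$ nonzero blocks, whose lengths total at most $|w|+\nu(w)/\sqrt v$. For a nonzero row $z$, choose $v=\max(m,\lceil\nu(z)^2/|z|^2\rceil)$. Then
$$|\check z^\top\Lambda_Hz|\le2R\sqrt{\frac vm}\Big(|\check z|+\frac{\nu(z)}{\sqrt v}\Big)\cdot2|z|\le CR\Big(|\check z||z|+\frac{\nu(z)|z|}{\sqrt m}\Big).$$
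Admissibility gives $\|\check Z\|_F^2\le C\theta LM$ and $|z_j|^2\le CLK$. Let $\Phi_H=\sup_Z|\langle\Lambda_H,\check Z^\top Z\rangle|$, over admissible $Z$. Summing over rows yields
$$\mathbb E\Phi_H\le CL^2M\big(\sqrt\theta+\sqrt{LK/m}\big)\le\epsilon M/2 .$$

The admissible class does not depend on the vectors $u_{t,e}$. Moreover $\|\check Z^\top Z\|_F^2\le\|Z\|_F^2\|Z\|^2\le CL^2KM$, which bounds the squared Lipschitz constant of $\Phi_H$ up to a factor $2$. Hence $\Pr(\Phi_H>\epsilon M)\le\exp(-cL^{58}M)$. There are at most $r(2M+1)^M\le\exp(CLM)$ tests. ∎

### 4.3 Global Minima with Many Live Rows

Fix a realization that satisfies Lemmas 6 and 7.

**Proposition 8** *If $Z^\top Z=Y^\top Y$ and $\sum_j\nu(z_j)\le3(r+1)M$, then $Z$ has at least $cM/L^3$ rows.*

**Proof.** For each $t$, the blocks of $Z$ with first index $t$ have total squared norm $M$, as they do in $Y$. Lemma 7(a) gives $\|Z\|^2=\|Y\|^2\le C_1(r+1)K$. So $Z$ is admissible.

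*Step 1: nearly orthonormal coefficients.* Define
$$\alpha^0_{je}=\langle\hat z_j^{0,a_0(e)},u_{0,e}\rangle,\qquad\alpha^t_{je}=\langle z_j^{t,a_t(e)},u_{t,e}\rangle\quad(t\ge1).$$
Form $P^t$ from $\alpha^t$ by keeping, for each row $j$ and each fibre $a_t^{-1}(a)$, only the $s$ entries of largest modulus. By Lemma 7(a), the kept entries have square sum at most $(1+\epsilon)|z_j^{t,a}|^2$. Each discarded entry thus has modulus at most $\sqrt{2/s}\,|z_j^{t,a}|$. For $t=0$, both bounds hold with $\hat z_j$ in place of $z_j$. In particular $\|P^t\|_F^2\le(1+\epsilon)M$.

For a test $H$ we have $\langle\Lambda_H,\hat Z^\top Z\rangle=\sum_j\sum_{(e,e')}\pm\alpha^0_{je}\alpha^t_{je'}$. Replacing $\alpha$ by $P$ changes the contribution of a row $z$ by at most
$$\frac2s\,\nu(\hat z)\nu(z)+\frac4{\sqrt s}\,\nu(z)|z| .$$
The first term bounds the products of two discarded entries, since the cells are distinct. The second bounds the mixed products, by Cauchy–Schwarz within the fibre of the kept entry. Since $\nu(\hat z)\le|z|^2/\theta$, the total change is at most
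$$CLM\Big(\frac{LK}{s\theta}+\sqrt{\frac{LK}s}\Big)\le\epsilon M .$$

Next, the block of $Y^\top Y$ at the cell of $(e,e')$ is $u_{0,f}u_{t,f}^\top$, where $f$ is the unique element of $\mathcal E$ mapped to that cell. So the pair contributes $\pm\langle u_{0,e},u_{0,f}\rangle\langle u_{t,f},u_{t,e'}\rangle$ to $\langle\Lambda_H,Y^\top Y\rangle$. This product is $1$ if $e=e'$. Otherwise its modulus is at most $\epsilon$, by Lemma 7(a) for two columns.

Write $P^t_e$ for column $e$ of $P^t$. The signs in a test are arbitrary, so Lemma 7(b) now gives
$$\sum_{(e,e')\in H}\big|\langle P^0_e,P^t_{e'}\rangle-\mathbf 1_{e=e'}\big|\le3\epsilon M .$$
The pairs $(e,e)$ form a test for every $t\ge1$. Hence, with $P=P^0$, we have $\|P-P^t\|_F^2\le8\epsilon M$. By Cauchy–Schwarz, every test satisfies
$$\sum_{(e,e')\in H}\big|\langle P_e,P_{e'}\rangle-\mathbf 1_{e=e'}\big|\le CL^{-5}M. \tag{4}$$

*Step 2: most columns have a large entry.* Call a block of a row of $Z$ *heavy* if its norm is at least $1/(300(r+1))$. The remaining blocks have total squared norm at most $M/100$. Let $\Omega$ be the set of $(j,e)$ for which $z_j^{t,a_t(e)}$ is heavy for each of $t=0,1,2$.

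For each such $t$, the entries of $P^t$ at which this block is not heavy have square sum at most $(1+\epsilon)M/100$. Since $\|P-P^t\|_F^2\le8\epsilon M$, the same entries of $P$ have square sum at most $M/50$. So the entries of $P$ outside $\Omega$ have square sum at most $3M/50$.

Each row has at most $CL^3K\le\sqrt b$ heavy blocks, and all rows together have at most $CL^2M$. Lemma 6(a) therefore gives $|\Omega|\le CL^3M$. Choose $\gamma^2=cL^{-3}$ with $\gamma^2|\Omega|\le M/25$. Then the entries of $P$ with modulus less than $\gamma$ have square sum at most $M/10$.

By (4) for the pairs $(e,e)$, all but $o(M)$ columns satisfy $1/2\le|P_e|^2\le2$. At most $M/5$ of these have no entry of modulus at least $\gamma$. So at least $3M/4$ columns are *good*: they satisfy $|P_e|^2\le2$ and have such an entry. Assign each good column to a row in which this occurs.

*Step 3: few columns share a row.* Take a maximal family of disjoint pairs of distinct good columns with $|\langle P_e,P_{e'}\rangle|\ge\gamma^2/2$. Suppose that $g$ unpaired good columns are assigned to one row. Add them with signs that make their entries in that row positive. The squared length of the sum gives
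$$g^2\gamma^2\le2g+g^2\gamma^2/2,$$
so $g\le4/\gamma^2$.

If $Z$ had at most $\gamma^2M/16$ rows, the family would therefore contain at least $M/4$ pairs. By Lemma 6(b), keeping one pair per occupied cell yields a test with at least $cM$ pairs. The left side of (4) is then at least $cL^{-3}M$, a contradiction for large $K$. ∎

**Theorem 9** *For every sufficiently large $p$ there are finite white data in $\mathbb R^p$ and a number $\lambda_0>0$ with the following property. For all $0<\lambda\le\lambda_0$ and all $\ell\ge p^{4/3}$, every global minimizer of $F$ has at least $p^{4/3}/(\log p)^C$ live rows. At these widths, the same bound holds for every minimizer of $h$ subject to $X^\top X=I$.*

**Proof.** Take the largest $K$ with $n\le p$. Since $n=(r+1)K^3L^{160}$ and $M=K^4L^{160}$, we have $p\le M\le p^{4/3}$ and $cM/L^3\ge p^{4/3}/(\log p)^C$.

Choose $X_0\in\mathbb R^{M\times p}$ with orthonormal columns whose span contains the range of $Y$. Put $D=X_0^\top Y$. Then $X_0D=Y$ and $D^\top D=Y^\top Y$.

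The Euclidean norm of a block is a multiple of the spherical average of $|\langle\cdot,g\rangle|$. Discretizing gives finitely many $g_i\in\mathbb R^n$ with
$$\nu(z)\le\sum_i|\langle z,g_i\rangle|\le2\nu(z)\quad\text{for all }z.$$
The data $d_i=Dg_i$ then satisfy $\phi(x)\ge\nu(D^\top x)$ and $h(X_0)\le2(r+1)M$.

To make the data white, let $\Sigma=\sum_id_id_i^\top$. Replace each $d_i$ by $Q$ copies of $d_i/Q$, and append the columns of $((\|\Sigma\|I-\Sigma)/Q)^{1/2}$. The lower bound on $\phi$ persists. For large $Q$ we have $h(X_0)\le3(r+1)M$.

If $X^\top X=I$ and $h(X)\le h(X_0)$, then Proposition 8 applies to $Z=XD$, restricted to the live rows of $X$. This proves the constrained statement.

A global minimizer of $F$ satisfies $F(X)\le\lambda h(X_0)$. Hence $h(X)\le h(X_0)$ and $X^\top X\to I$ as $\lambda\to0$, uniformly in the width. Suppose that minimizers with fewer than $cM/L^3$ live rows existed along a sequence $\lambda\to0$. Their live rows would be bounded. A subsequential limit would satisfy $X^\top X=I$ and $h(X)\le h(X_0)$, with too few rows. This contradicts Proposition 8. ∎

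## 5 Conclusion

Overcompleteness can help RICA, but only up to a width set by the dimension. In the worst case over spanning data and $\lambda$, this width lies between $p^{4/3}$ and $p^{3/2}$, up to logarithmic factors. The exact exponent remains open. Our constants are not explicit, so we draw no conclusion about the particular run reported in [9].

Local minimizers obey only the quadratic bound, and on the simplex with small $\lambda$ no amount of extra width removes the one that attains it. A guarantee of stationarity, such as the one for delayed proximal gradient methods, therefore cannot by itself rule out solutions with many more live filters than any optimum has.
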